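# Bounded Simplex-Structured Matrix Factorization with Missing Data: Lower Bounds, Identifiability and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded simplex-structured matrix factorization (BSSMF) writes an $m\times n$ matrix as $X=WH$, where the $r$ columns of $W$ lie in a prescribed box and $H$ is column stochastic. Vu Thanh, Gillis and Lecron gave conditions for its uniqueness when $X$ is fully observed, and left open the case of missing data. In this paper, we determine how few noiseless entries can identify a BSSMF of rank $r$. We first show that, if entries are observed independently with probability at most $1/2$, every such matrix needs $\Omega(\sqrt{mnr\log m}+n\log n)$ of them in expectation. Then, for $r\ge16$ and $8r\le m\le n$, we construct matrices for which $O((\sqrt{mnr}+n)\log n)$ suffice. The two bounds differ by a factor $O(\sqrt{\log m})$. In the square case, this is $O(\sqrt r\log n)$ entries per row and per column, and for infinitely many $r$ a matrix of integer ratings achieves it up to a factor $\log r$. If the entries can be chosen, the optimal order is $m+n+r\log r$. Finally, we prove that every square matrix of rank $r$ needs about $r$ random entries per row, up to logarithms, under nonnegative matrix factorization, under bounds on the product $WH$, and under BSSMF with a box enlarged by any fixed factor.

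## I. Introduction

A low-rank factorization of a partially observed matrix is used both to predict the missing entries and to extract features. Both uses raise the question of uniqueness. Without constraints on the factors, a matrix of rank $r$ cannot be completed uniquely unless each row and each column contains $r$ observed entries.

Vu Thanh, Gillis and Lecron [1] introduced a constrained model for data in a known range, such as movie ratings. By rescaling the rows [1, Lemma 2], this range can be taken to be $[0,1]$. We write $[n]=\{1,\dots,n\}$, $e$ and $J$ for the all-ones vector and matrix, $e_k$ for the $k$th unit vector, and $\Delta^r=\{h\in\mathbb R^r \mid h\ge0,\ e^\top h=1\}$.

**Definition 1 (BSSMF [1]).** A BSSMF of size $r$ is a pair $(W,H)$ with $W\in[0,1]^{m\times r}$ and $H(:,j)\in\Delta^r$ for all $j\in[n]$.

We call the elements of $[r]$ *components*. Theorem 3 and Lemma 1 of [1] show that, if $H$ and $\binom{W}{J-W}^\top$ are sufficiently scattered, then the BSSMF of $X=WH$ of size $r=\operatorname{rank}(X)$ is unique up to permutation. This hypothesis holds, for example, when $W$ and $H$ both contain the identity matrix $I_r$. The result needs all entries of $X$, and its extension to missing data is raised as an open question in [1, Section III-A]. We ask how far any such extension can go.

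**Definition 2 (Identifiability with missing data).** Let $X=WH$ be a BSSMF of size $r=\operatorname{rank}(X)\ge2$, which we call a BSSMF of rank $r$. Let $\Omega\subseteq[m]\times[n]$. A *solution* is a BSSMF $(W',H')$ of size $r$ such that $W'H'$ agrees with $X$ on $\Omega$. The set $\Omega$ *determines* $X$ if every solution satisfies $W'H'=X$. It *identifies* $(W,H)$ if every solution equals $(W,H)$ up to a permutation of the components.

No rank, sparsity or scattering condition is imposed on the competing solutions. Our lower bounds hold for the weaker of the two properties, and our constructions achieve the stronger one. We write $\Omega\sim\mathrm{Ber}(p)$ when each entry is observed independently with probability $p$, so that $\mathbb E|\Omega|=pmn$.

**Outline and contribution of the paper.** Section II discusses earlier work. Section III proves lower bounds for every BSSMF of rank $r$, and Section IV constructs factorizations that nearly attain them. For $r\ge16$ and $8r\le m\le n$, the numbers of entries are as follows, up to absolute constants.

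| Sampling | Necessary for every matrix | Sufficient for some matrix |
|---|---|---|
| Random, $p\le1/2$ | $\sqrt{mnr\log m}+n\log n$ (Theorem 1) | $(\sqrt{mnr}+n)\log n$ (Theorem 4) |
| Chosen | $m+n+r\log r$ (Theorem 2) | $m+n+r\log r$ (Theorem 3) |

Both constructions satisfy the hypothesis of [1, Theorem 3]. Theorem 5 gives a square example with only four rating values, at the cost of a factor $\log r$. Section V shows that the square-root dependence on $r$ is impossible in the neighbouring models.

**Remark 1 (Scope).** The constructions are extremal examples. We do not claim that typical matrices are identifiable from so few entries, or that the factors can be computed efficiently. The observations are exact and $r$ is known.

## II. Motivation and related work

**Low-rank completion.** For incoherent $n\times n$ matrices of rank $r$, the number of random entries needed for exact completion is $nr$ up to logarithms [2], [3]; see [4], [5] for recent order-optimal results. We show that the constraints of BSSMF can replace $r$ by $\sqrt r$, in the rows and the columns simultaneously, and by no smaller power of $r$.

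**Constrained factors.** Soni et al. [6] and Klopp et al. [7] bound the error of noisy completion with sparse or structured factors, which is a different question from exact uniqueness. Riegler et al. [8] recover matrices of low description complexity, but from generic rank-one measurements instead of entries. Kubjas and Metsälampi [9] study the existence of completions of low nonnegative rank, mostly for $r\le3$, and leave uniqueness open for $r\ge2$. We know of no published result that gives the optimal number of entries for BSSMF.

**Identifiability of BSSMF.** The proof in [1] applies a uniqueness theorem for nonnegative matrix factorization (NMF) [10] to the stacked matrix $\binom{X}{J-X}$. It is natural to try the same reduction with missing data. Corollary 1 shows that it cannot reach the optimal number of entries. It also shows that bounding the product $WH$, as in [11], cannot replace bounding $W$.

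**Borrowed techniques.** Theorem 2 uses the random construction of $k$-independent families of Kleitman and Spencer [12], and its bound resembles Hansel's bound for covering a complete graph by bicliques [13]. Lemma 3 is a first-moment argument of the kind used for planted graph colourings. Theorem 4 isolates elements by random sets of geometrically decreasing densities, as in [14]. Theorem 6 uses two-level hashing [15]. It was inspired by Orlitsky's factor-two gap between one-way and interactive communication for balanced sources [16]. All the facts we need are proved below.

## III. Lower bounds

### A. Necessary conditions

The columns of $H$ must be dense enough to reveal $W$, and sparse enough to be recovered themselves.

**Lemma 1.** *Let $X=WH$ be a BSSMF of rank $r$, and suppose that $\Omega$ determines $X$.*

1. *For all $i\in[m]$ and $k\in[r]$, there is a $j$ with $(i,j)\in\Omega$ and $H(k,j)>0$.*
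2. *Each column $j$ has $d_j\ge1$ observed entries, and $H(:,j)$ has at most $d_j+1$ nonzero entries.*

*Proof.* Both factors have rank $r$. If the first claim fails, changing $W(i,k)$ leaves the observed entries unchanged. It changes $X$, since $H(k,:)\ne0$.

Any change of $H(:,j)$ also changes $X$, so $d_j\ge1$. Suppose that the support of $H(:,j)$ has more than $d_j+1$ elements. Then some $z\neq 0$ supported on it satisfies $e^\top z=0$ and $W(i,:)z=0$ for the $d_j$ observed rows $i$. Adding a small multiple of $z$ to $H(:,j)$ gives a solution with a different product. ∎

### B. Random entries

**Theorem 1.** *Let $X=WH$ be a BSSMF of rank $r$, and let $p\le1/2$. If $\Omega\sim\mathrm{Ber}(p)$ determines $X$ with probability at least $1/2$, then*
$$pmn\ \ge\ \max\Big\{\sqrt{\tfrac18\,mnr\ln m},\ \tfrac12\,n\ln n\Big\}.$$

*Proof.* Let $z$ be the number of nonzero entries of $H$. By Lemma 1, $|\Omega|\ge z/2$ with probability at least $1/2$. Hence $z\le4pmn$, and some row $k$ of $H$ has $s\le4pmn/r$ nonzero entries.

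Each row of $X$ independently has no observation in these $s$ columns with probability $(1-p)^s\ge\exp(-2ps)$. By Lemma 1,
$$\tfrac12\le\big(1-\exp(-2ps)\big)^m\le\exp\big(-m\exp(-2ps)\big).$$
Therefore $\ln m\le2ps\le8p^2mn/r$, which is the first bound. The same calculation for the event that no column is empty gives $\ln n\le2pm$. ∎

### C. Chosen entries

**Theorem 2.** *Let $X=WH$ be a BSSMF of rank $r\ge16$. If $\Omega$ determines $X$, then*
$$|\Omega|\ge\max\{m,\ n,\ r(\log_2r-2\log_2\log_2r-2)\}.$$

*Proof.* Let $N=|\Omega|$. Lemma 1 gives $N\ge\max\{m,n\}$. Put
$$\lambda=\log_2r,\qquad \delta=\lfloor\lambda-2\log_2\lambda\rfloor\ge0,\qquad u=\lfloor2r/\lambda\rfloor\ge 3r/(2\lambda).$$
We may assume that $N\le r\lambda$. Call a column *light* if it has at most $\delta$ observed entries.

Draw $A\in\{0,1\}^{m\times u}$ uniformly. Consider the event that, for some light column, some binary pattern on its observed rows occurs in no column of $A$. Since $2^\delta\le r/\lambda^2$, its probability is at most
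$$N2^\delta\exp(-u2^{-\delta})\le r^2\exp(-3\lambda/2)<1.$$
Fix an $A$ for which all patterns occur. Each light column then agrees, on its observed entries, with a convex combination of the columns of $A$.

Append to $A$ the columns of $X$ that are not light. This gives a BSSMF of size at most $u+N/(\delta+1)$ that agrees with $X$ on $\Omega$. If its size were less than $r$, padding with zeros would give a solution whose product has rank less than $r$. Hence
$$N\ge(\delta+1)(r-u)\ge r(\lambda-2\log_2\lambda)(1-2/\lambda)\ge r(\lambda-2\log_2\lambda-2).\qquad∎$$

## IV. Identifiability with missing data

Our proofs pass information back and forth between the two factors, using two rules.

**Lemma 2.** *Let $(W',H')$ be a solution, and let $(i,j)\in\Omega$.*

*(a) If $X(i,j)\in\{0,1\}$ and $H'(k,j)>0$, then $W'(i,k)=X(i,j)$.*

*(b) If $W'(i,k)=1$, then $H'(k,j)\le X(i,j)$.*

*Proof.* The number $X(i,j)$ is an average of the numbers $W'(i,k)\in[0,1]$, with weights $H'(k,j)$. ∎

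### A. Chosen entries

**Theorem 3.** *Let $r\ge2$, $\ell=\lceil\log_2r\rceil$, $m\ge r+\ell$ and $n\ge r+1$. There is a BSSMF of rank $r$, with both factors containing $I_r$, that is identified by a set of at most $r\ell+2m+n$ entries.*

*Proof.* Let the first $\ell$ rows of $W$ form a binary matrix with distinct columns. Let the other rows be unit vectors, each $e_k^\top$ occurring at least once. Let $H$ consist of $I_r$, then the column $e/r$, then arbitrary unit vectors. We observe:

- the first $\ell$ rows in the first $r$ columns;
- each later row, equal to $e_k^\top$ in $W$, in the columns $k$ and $r+1$;
- each column $j>r+1$, equal to $e_k$ in $H$, in one row equal to $e_k^\top$.

Let $(W',H')$ be a solution. By Lemma 2(a), the first $r$ columns of $H'$ have disjoint supports, so they form $I_r$ after a permutation. This fixes the first $\ell$ rows of $W'$, and gives $W'(i,k)=1$ for each later row with $W(i,:)=e_k^\top$.

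Lemma 2(b) now gives $H'(k,r+1)\le1/r$ for all $k$, so $H'(:,r+1)=e/r$. Each later row of $W'$ therefore sums to one, and $W'=W$. The last group of observations gives $H'=H$. ∎

By Theorem 2, this is optimal up to a constant factor. When $m+n=o(r\log r)$, the optimal number of entries is $(1+o(1))\,r\log_2r$.

### B. Random entries

We will repeatedly use the inequality
$$1-(1-p)^x\ge\tfrac12\min\{1,px\}\qquad(x=0,1,2,\dots).\tag{1}$$
The first step is to match the components of an arbitrary solution with the true ones.

**Lemma 3.** *Let $\nu\ge2$ and $p(\nu-1)\le1$. Let $H$ contain $\nu$ designated copies of each $e_k$, called anchors. Let $W$ be binary with independent, possibly deterministic, rows, and let $\Omega\sim\mathrm{Ber}(p)$ be independent of $W$. Suppose that, for all $k\ne l$, the expected number of rows with $W(i,k)=1$ and $W(i,l)=0$ is at least $M$, where $p^2\nu M\ge20\ln n$. Then, with probability at least $1-2n^{-2}$, every solution satisfies $H'(:,j)=H(:,j)$ for all anchors $j$, after a permutation of its components.*

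*Proof.* Call the $\nu$ anchors equal to a given $e_k$ a *class*. Say that a set of anchors has a *conflict* if some row contains an observed $0$ and an observed $1$ within it.

Let $V$ be a set of $\nu$ anchors whose largest intersection with a class has size $\nu-u$, where $u\ge1$. It contains at least $\nu u$ ordered pairs from different classes. If $x_i$ and $y_i$ are the numbers of ones and zeros in $X(i,V)$, then $\sum_i\mathbb E[x_iy_i]\ge M\nu u$.

When $x_iy_i>0$, both numbers are at most $\nu-1\le1/p$. By (1), given $W(i,:)$, row $i$ creates a conflict with probability at least $p^2x_iy_i/4$. Hence $V$ has no conflict with probability at most $\exp(-p^2M\nu u/4)\le n^{-5u}$. There are at most $rn^{2u}\le n^{3u}$ such sets. Summing over $u$ shows that, with probability at least $1-2n^{-2}$, the classes are the only sets of $\nu$ anchors without a conflict.

Assume this, and let $V_k$ be the set of anchors $j$ with $H'(k,j)>0$. By Lemma 2(a), $V_k$ has no conflict, so each of its subsets of size $\nu$ is a class. As the classes are disjoint and $\nu\ge2$, we get $|V_k|\le\nu$. The $r$ sets $V_k$ cover all $r\nu$ anchors, so they are exactly the classes. ∎

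The anchors are not enough, because a row with about $\sqrt r$ observations misses almost all classes. The rest of that row must be read from columns that mix many components, and the difficulty is to force *every* solution to use all of these components. We do so by repeatedly doubling the number of components that a column is known to use.

**Theorem 4.** *Let $r\ge16$ and $8r\le m\le n$, and let $p\le1$ satisfy*
$$pmn\ge2560\,(\sqrt{mnr}+n)\ln n.$$
*There is a BSSMF of rank $r$, with $W$ binary and both factors containing $I_r$, that is identified by $\Omega\sim\mathrm{Ber}(p)$ with probability at least $1-1/n$.*

*Proof.* Put $L=\ln n$, $q_0=\sqrt{rm/n}$ and $\mu=\lfloor n/(4r)\rfloor\ge\max\{2,n/(8r)\}$. Let $q=2^T$ be the largest power of two not exceeding $\max\{2,q_0/2\}$. Then $1\le T\le L$, $4q^2\le r$ and $q_0/4<q\le2(q_0+1)$. The hypothesis gives $pm\ge2560(q_0+1)L$ and $pn\ge2560\,rL/q_0$, so
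$$pm\ge1280\,qL,\qquad p\mu\ge80L/q.\tag{2}$$

*Step 1: the components.* Write $r=q\beta+\gamma$ with $q\le\gamma<2q$, so that $\beta\ge\gamma$. Identify the components with the points of
$$([q]\times[\beta])\ \cup\ (\{q+1\}\times[\gamma]).$$
A *line* of direction $\sigma\in\{1,2\}$ is the set of points sharing a given $\sigma$th coordinate. Every line has at least $q$ points. Fix a cyclic order on each line.

*Step 2: the matrix $H$.* For a point $k$, a direction $\sigma$ and $0\le t\le T$, let $U_t$ be the $2^t$ consecutive points starting at $k$ on its line of direction $\sigma$. Put $U_{-1}=\emptyset$. The *graded column* associated with $(k,\sigma)$ is the vector of $\Delta^r$ supported on $U_T$ that equals $r^{-2t}/Z$ on $U_t\setminus U_{t-1}$, where $Z$ is the normalizing constant.

Let $H$ contain $\mu$ copies of each of these $2r$ columns and of each unit vector. The remaining columns, at least $n/4$ of them, are arbitrary vectors of $\Delta^r$, each supported on at most $q$ points of one line. For a graded column $j$, write $U_t(j)$ for its sets. For any other column, define only $U_T(j)$, as its support.

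Designate $\nu=\min\{\mu,\lfloor1/p\rfloor+1\}$ copies of each unit vector as anchors. Then $\nu\ge2$, $p(\nu-1)\le1$ and $\min\{1,p\nu\}=\min\{1,p\mu\}$.

*Step 3: the matrix $W$.* Its first $r$ rows form $I_r$. The other rows, at least $m/2$ of them, are drawn independently as follows. Choose a direction uniformly, and choose a level $t\in[T]$ with probability
$$\phi_t=\frac1{2T}+\frac{2^t}{4(q-1)}.$$
Select each line of that direction independently with probability $2^{-t}$. The row is the indicator of the union of the selected lines. By (2), for all $t\in[T]$,
$$\phi_t2^{-t}\min\{1,2^{t-1}p\mu\}\ge\min\Big\{\frac1{4q},\frac{p\mu}{4T}\Big\}=\frac1{4q}.\tag{3}$$

Let $U$ be a set of at most $2^t$ points of a line $\Lambda$, and let $l$ be any point. Some line $\Lambda'$ through $l$ misses $U\setminus\{l\}$: take it transverse to $\Lambda$ if $l\in\Lambda$, and parallel to $\Lambda$ otherwise. A random row is one on $\Lambda'$ and zero on $U\setminus\{l\}$ with probability at least
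$$\tfrac12\phi_t2^{-t}(1-2^{-t})^{2^t}\ge\tfrac18\phi_t2^{-t}.\tag{4}$$

*Step 4: three events.* Probabilities are taken over $W$ and $\Omega$.

**(E1)** The conclusion of Lemma 3 holds.

By (4) with $t=1$, we can take $M=m\phi_1/32$. By (3) and (2), $p^2\nu M\ge pm/(64q)\ge20L$. So (E1) fails with probability at most $2n^{-2}$.

Next, consider a triple $(j,t,l)$ with $t\in[T]$ and $U_t(j)$ defined. Choose $\Lambda'$ as above for $U=U_t(j)$. If $t=1$, the *helpers* of the triple are the $\nu$ anchors equal to $e_l$. If $t\ge2$, they are the $2^{t-1}\mu$ graded columns $j'$ supported on $\Lambda'$ with $l\in U_{t-1}(j')$.

**(E2)** For every such triple, some row is one on $\Lambda'$, is zero on $U_t(j)\setminus\{l\}$, and is observed both in column $j$ and in a helper.

By (1), a row has these two observations with probability at least $\frac p2\min\{1,2^{t-1}p\mu\}$. This remains true if $j$ is itself a helper. By (3) and (4), each random row independently has all the required properties with probability at least $p/(64q)$. There are at most $n^3$ triples, so (E2) fails with probability at most $n^3\exp(-pm/(128q))\le n^{-7}$.

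**(E3)** For every row, point $l$ and direction $\sigma$, the row is observed in a graded column of direction $\sigma$ whose support contains $l$.

There are $q\mu$ such columns, so (E3) fails with probability at most $2n^2\exp(-pq\mu)\le2n^{-78}$.

The three events hold together with probability at least $1-1/n$. By averaging, we can fix a $W$ for which this is true over $\Omega$ alone. Assume that they hold, and let $(W',H')$ be a solution, permuted as in (E1).

*Step 5: recovering $H$.* We prove by induction on $t\in[T]$ that $H'(l,j)>0$ for every graded column $j$ and every $l\in U_t(j)$.

Let $j$ be any column for which $U_t(j)$ is defined, and put $\tau=\sum_{k\notin U_t(j)}H(k,j)$. For any point $l$, take the row $i$ and the helper $j'$ given by (E2). We have $H'(l,j')>0$, by (E1) if $t=1$ and by induction otherwise. Also $X(i,j')=1$, because $H(:,j')$ is supported on $\Lambda'$. Lemma 2(a) gives $W'(i,l)=1$, and then Lemma 2(b) gives
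$$H'(l,j)\le X(i,j)\le H(l,j)+\tau.$$
This holds for all $l$, and both columns sum to one. Therefore
$$H'(l,j)\ge H(l,j)-r\tau\qquad\text{for all }l.\tag{5}$$
If $j$ is graded and $l\in U_t(j)$, then $H(l,j)\ge r^{-2t}/Z$ and $\tau\le q\,r^{-2t-2}/Z$. Since $q<r$, the right-hand side of (5) is positive, which completes the induction. At $t=T$, the argument applies to every column with $\tau=0$, so $H'=H$.

*Step 6: recovering $W$.* If $W(i,:)$ is constant on a line through $l$, then (E3) and Lemma 2(a) give $W'(i,l)=W(i,l)$. This covers every entry of $W$ except the diagonal of its identity block. For such an entry $W(k,k)$, (E3) provides an observed entry $(k,j)$ with $H(k,j)>0$. Its equation reads $W'(k,k)H(k,j)=H(k,j)$. Hence $W'=W$. ∎

If $n\ge mr$, Theorems 1 and 4 match up to a constant factor. Otherwise $\ln n\le2\ln m$, and they match up to a factor $O(\sqrt{\log m})$.

### C. Rating matrices

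The graded columns have very small entries, so one might suspect that Theorem 4 relies on observations of high precision. The next result shows that four values are enough. The map $x\mapsto1+4x$ turns them into the ratings $1,2,3,5$, for the interval $[1,5]$.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $q=2^T\ge2$, $r=q^2+2q$ and $n\ge25r$. There is an $n\times n$ BSSMF $X=WH$ of rank $r$, with $W$ binary and all entries of $X$ in $\{0,\frac14,\frac12,1\}$, that is identified by $\Omega\sim\mathrm{Ber}(p)$ with probability at least $1-1/n$ whenever $pn\ge C\sqrt r\,\ln r\,\ln n$.*

*Proof.* Let $Q=\mathbb F_2^T$. The components form three parts: the *grid* $Q\times Q$, and the two *borders* $\{*\}\times Q$ and $Q\times\{*\}$. A *$t$-block* is a subset of $Q$ obtained by fixing the last $T-t$ bits. Let $\mathcal G$ consist of $Q$ and its $2q-2$ affine hyperplanes. The indicators of the hyperplanes span $\mathbb R^Q$, since their span contains all characters.

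*Step 1: the factors.* The columns of $H$ are of two kinds.

- The unit vectors. Those on the grid are said to have level $0$.
- For $t\in[T]$, the columns of level $t$. These are the uniform distributions on $\{x,*\}\times B$ and on $B\times\{x,*\}$, where $x\in Q$ and $B$ is a $t$-block.

The rows of $W$ are the indicators of the following sets and of their transposes.

- *Grid rows:* $F\times G$, with $F,G\in\mathcal G$.
- *Border rows:* $\{*\}\times G$, with $G\in\mathcal G$.
- *Selectors of level $t\in[T]$:* $(Q\times Y)\cup(\{*\}\times(Q\setminus Y))$, where $Y\subset Q$ is obtained by fixing the first $t$ bits.

The grid and border rows include the $8T$ *bit rows*, obtained by fixing one bit within one of the three parts.

The grid and border rows span $\mathbb R^r$, and $H$ contains $I_r$, so $\operatorname{rank}(X)=r$. A member of $\mathcal G$ contains none, half or all of a block. The selector displayed above has value $\frac12$ on the column $\{x,*\}\times B$, and value $0$ or $\frac12$ on the column $B\times\{x,*\}$. Thus $X$ has the stated entries.

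To give a *share* $\alpha$ to a family of $N$ vectors means to include $\lceil\alpha n/N\rceil$ copies of each. Among the columns, give share $1/4$ to the grid unit vectors, $1/4$ to the border unit vectors, and $1/(4T)$ to each positive level. Among the rows, give share $1/5$ to each of the families of grid rows, border rows and bit rows, and $1/(5T)$ to each level of selectors. Rounding adds at most $3r$ columns and $5r$ rows, so neither total exceeds $n$. Fill the remaining places with further copies. Designate $\nu=\min\{\lceil n/(4r)\rceil,\lfloor1/p\rfloor+1\}$ copies of each unit vector as anchors.

Within each part, the support of a column is either empty or obtained by fixing some bits. This gives the following separation property.

**(S)** If $l$ is outside the support of a column, some bit row contains $l$ and misses that support.

*Step 2: four events.* Call a pair $(w,v)$ *useful* if $w$ is a bit row and $v$ is any column vector, or if $w$ is a selector of level $t$ and $v$ has level $t-1$. We require the following.

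- **(P1)** The conclusion of Lemma 3 holds.
- **(P2)** For every column $j$ and useful pair $(w,v)$, some copy of $w$ is observed both in column $j$ and in a copy of $v$. The latter is an anchor if $v$ is a unit vector.
- **(P3)** Every column is observed in a copy of each border row.
- **(P4)** Every row is observed in a copy of each border unit vector and of each column of level $T$.

Let $c$ denote a small positive absolute constant. A bit row has at least $cn/T$ copies, a selector of level $t$ at least $cn/(T2^t)$, and a column of level $t$ at least $cn2^t/(Tq^2)$. For a useful pair, let $M$ and $M'$ be the numbers of copies of $w$ and $v$, except that $M'=n/(4r)$ if $v$ is a unit vector. After decreasing $c$, we have
$$M\ge\frac{cn}{Tq},\qquad MM'\ge\frac{cn^2}{(Tq)^2}.$$
Since $pn\ge CTq\ln n$, it follows that $pM\min\{1,pM'\}\ge20\ln n$ for $C$ large enough. By (S), Lemma 3 applies. By (1), each of the at most $n^3$ requirements in (P2) fails with probability at most $n^{-10}$. Each vector named in (P3) and (P4) has at least $cn/(Tq)$ copies, so the same bound holds for each of their at most $2n^2$ requirements.

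Thus all four events hold with probability at least $1-1/n$. Assume that they do, and let $(W',H')$ be a solution, permuted as in (P1).

*Step 3: supports and borders.* Suppose that $H(l,j)=0$. Apply (P2) to the bit row given by (S) and to $v=e_l$. For the resulting row $i$, we have $W'(i,l)=1$ and $X(i,j)=0$, so $H'(l,j)=0$. Hence the support of each column of $H'$ lies in the true support, and all unit columns are correct. By (P4), $W'$ and $W$ agree on the borders.

Subtracting the contribution of the borders from an observed entry now gives the following rule.

**(R)** If $H'(:,j')=H(:,j')$, $(i,j')\in\Omega$, and $W(i,:)$ is one on the grid part of the support of $H(:,j')$, then so is $W'(i,:)$.

*Step 4: recovering $H$.* Assume that all columns of level $t-1$ are correct. By symmetry, it suffices to consider a column $h=H(:,j)$ of level $t$ with support $\{x,*\}\times B$. Put $h'=H'(:,j)$, and write $h'(S)$ for its sum over a set $S$.

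Split $B$ into $B_0$ and $B_1$ according to bit $t$. For $b\in\{0,1\}$, apply (P2) to the bit row $Q\times\{y\mid y_t=b\}$ and to the column of level $t-1$ with grid support $\{x\}\times B_b$. By (R), $h'(\{x\}\times B_b)\le\frac14$. Consequently $h'(\{*\}\times Q)\ge\frac12$.

By (P3), $h'(\{*\}\times G)\le h(\{*\}\times G)$ for every hyperplane $G$. For $G$ and its complement, the right-hand sides sum to $\frac12$, so both inequalities are equalities. Since the hyperplane indicators span $\mathbb R^Q$, the vectors $h'$ and $h$ agree on the borders.

Now fix $y\in B$, and take the selector of level $t$ with $Y\cap B=\{y\}$. Pair it in (P2) with the column of level $t-1$ whose grid support is $B'\times\{y\}$, where $B'$ is the $(t-1)$-block containing $x$. By (R), the resulting row of $W'$ is one at $(x,y)$. Subtracting the contribution of the borders from its observation in column $j$ gives $h'(x,y)\le h(x,y)$. This holds for all $y\in B$, and both vectors sum to one, so $h'=h$. By induction, $H'=H$.

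*Step 5: recovering $W$.* On the grid, each row $W(i,:)$ is the indicator of a product set $F\times G$, where $F=G=\emptyset$ for a border row. By (P4), $W'(i,:)$ has the same sum as $W(i,:)$ along every horizontal and vertical line of the grid. It therefore vanishes on the grid outside $F\times G$, and has sum $|F||G|$ on $F\times G$. Its entries are at most one, so $W'(i,:)=W(i,:)$. ∎

**Remark 2 (Binary ratings).** Intermediate values are necessary. If $X$ is binary, then $H(k,j)>0$ implies $W(:,k)=X(:,j)$. The columns of $W$ are distinct, so every column of $H$ is a unit vector. By Lemma 1, every row then needs $r$ observed entries.

## V. Comparison with other factorization models

We now show that a small amount of slack in the bound on $W$ allows any sparse set of observations to be interpolated with few components.

**Theorem 6.** *Let $X\in[0,1]^{m\times n}$ with $mn\ge2$, and let $\Omega$ have at most $d\ge1$ entries in each row. Let $0<\varepsilon\le1$ and $\lambda=\lceil\ln(mn)\rceil$. For some*
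$$s\le648\,\varepsilon^{-2}\lambda^2(d+\lambda),$$
*there are a column stochastic $H'\in\mathbb R^{s\times n}$ and matrices $W',W''\in[0,1+\varepsilon]^{m\times s}$ such that $W'H'$ agrees with $X$ on $\Omega$, and $W'H'+W''H'=J$.*

*Proof.* We may assume that $d\le n$. We use $\binom Nk\le(3N/k)^k$ and $3^{-\lambda}<1/(mn)$.

Assign the columns independently and uniformly to $K=\lceil d/\lambda\rceil$ buckets. Let $S_{ib}$ be the set of columns of bucket $b$ observed in row $i$. Then
$$\Pr(|S_{ib}|\ge4\lambda)\le\binom d{4\lambda}K^{-4\lambda}\le(3/4)^{4\lambda}\le3^{-\lambda}.$$
There are at most $mn$ pairs $(i,b)$, so we can fix an assignment with $|S_{ib}|<4\lambda$ for all of them.

Put $g=\lceil1/\varepsilon\rceil+1\le3/\varepsilon$ and $R=72g\lambda^2$. Draw independent uniform maps $f_1,\dots,f_{g\lambda}:[n]\to[R]$. Each map fails to be injective on $S_{ib}$ with probability at most $8\lambda^2/R=1/(9g)$. The probability that at least $\lambda$ maps fail is at most $\binom{g\lambda}{\lambda}(9g)^{-\lambda}\le3^{-\lambda}$. Hence we can fix the maps so that each set
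$$A_{ib}=\{a\mid f_a\text{ is injective on }S_{ib}\}$$
has at least $(g-1)\lambda$ elements. Put $\theta_{ib}=g\lambda/|A_{ib}|\le1+\varepsilon$.

The components are the triples $(b,a,z)\in[K]\times[g\lambda]\times[R]$, whose number satisfies the stated bound. Set $H'((b,a,z),j)=1/(g\lambda)$ if column $j$ is in bucket $b$ and $f_a(j)=z$, and zero otherwise.

For $a\in A_{ib}$, let $\xi_{ibaz}=X(i,j)$ if some $j\in S_{ib}$, necessarily unique, has $f_a(j)=z$. If there is none, let $\xi_{ibaz}=0$. Define
$$W'(i,(b,a,z))=\theta_{ib}\,\xi_{ibaz},\qquad W''(i,(b,a,z))=\theta_{ib}(1-\xi_{ibaz}),$$
and let both entries be zero for $a\notin A_{ib}$. For a column $j$ in bucket $b$,
$$(W'H')(i,j)=\frac1{|A_{ib}|}\sum_{a\in A_{ib}}\xi_{i,b,a,f_a(j)}=1-(W''H')(i,j).$$
If $(i,j)\in\Omega$, every term of this average equals $X(i,j)$. ∎

**Corollary 1.** *Let $X\in[0,1]^{n\times n}$ have rank $r\ge2$, and let $0<\varepsilon\le1$. Fix one of the following models of size $r$ for a completion $X'$:*

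1. *NMF of $X'$;*
2. *a factorization of $X'$ subject to $0\le X'\le J$, as in [11];*
3. *NMF of the stacked matrix $\binom{X'}{J-X'}$;*
4. *BSSMF of $X'$ for the interval $[0,1+\varepsilon]^n$.*

*Suppose that, with probability at least $1/2$ over $\Omega\sim\mathrm{Ber}(p)$, the model admits no completion other than $X$. Then*
$$pn\ge c\,\varepsilon^2r/\ln^2n-C\ln n,$$
*for absolute constants $c,C>0$. In the first three cases one can take $\varepsilon=1$.*

*Proof.* The number $D$ of observations in a row satisfies $\mathbb E[2^D]\le\exp(pn)$. By Markov's inequality and a union bound, with probability at least $3/4$ all rows have at most $d=\lceil2pn+\log_2(4n)\rceil$ observations. So some $\Omega$ has this property and admits no completion other than $X$.

Apply Theorem 6 to this $\Omega$. If $s<r$, then after padding with zeros $X'=W'H'$ is a completion in all four models. It differs from $X$ because its rank is less than $r$. Hence $r\le648\,\varepsilon^{-2}\lambda^2(d+\lambda)$, which gives the claim. ∎

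For example, let $r=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. Under BSSMF, the best matrices need $n^{1+\alpha/2+o(1)}$ random entries. Under each of these four models, with $\varepsilon$ fixed, every matrix of rank $r$ needs at least $n^{1+\alpha-o(1)}$.

**Remark 3 (Noise).** Dividing $W'$ by $1+\varepsilon$ in Theorem 6 gives a BSSMF for $[0,1]^m$, of size $s$, that fits every observation to within $\varepsilon$. Observations known only to this accuracy therefore cannot certify that the rank exceeds $s$.

## VI. Conclusion

In this paper, we determined how far the identifiability of BSSMF can extend to missing data. For $r\ge16$ and $8r\le m\le n$, the fewest random entries that can identify a BSSMF of rank $r$ is $(\sqrt{mnr}+n)\log n$, up to a factor $O(\sqrt{\log m})$. The fewest chosen entries is of order $m+n+r\log r$. The square-root dependence on the rank persists for integer ratings. For square matrices, it is lost when the box is enlarged or when BSSMF is replaced by NMF of the stacked matrix.

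The following questions remain open:

- closing the factor $\sqrt{\log m}$ between Theorems 1 and 4;
- finding the optimal number of random entries when $m\gg n$;
- recovering the factors efficiently at these sampling rates, for a natural class of matrices.
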